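# A Girsanov theorem for the randomized midpoint method without smoothness, and the Kakeya problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girsanov's theorem compares the Euler scheme with its diffusion for any bounded measurable drift. For midpoint methods, whose drift anticipates the noise, the known comparison needs a smooth drift and a step short enough to make a shift of Wiener space invertible. We ask what holds without invertibility, and find that the answer is governed by the Kakeya problem.

Conditionally on the midpoint, the path law can be singular for almost every midpoint. Averaged over the midpoint, it is absolutely continuous for every bounded measurable drift on $\mathbb R^d$ and every step size, provided a Kakeya maximal estimate holds in $\mathbb R^{d+1}$. For $d\le4$ this estimate is classical. For $d\ge3$, the $q$-Rényi divergence is then finite for all such drifts exactly when $q<\frac{d-1}{d-2}$. The worst-case KL divergence of a step of length $h$ with drift bound $G$ is $(G^2h)^{1/(d-2)+o(1)}$. Conversely, the existence of such an order $q>1$ in every dimension is equivalent to the discretized Kakeya set conjecture.

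## 1 Introduction

Consider the diffusion
$$dX_t=b(X_t)\,dt+\sqrt2\,dB_t \tag{LD}$$
in $\mathbb R^d$, which for $b=-\nabla V$ is the Langevin diffusion. A step of the randomized midpoint method from $x$ draws $\tau$ uniformly from $[0,h]$, independently of $B$, and sets
$$X^+=x+\tau b(x)+\sqrt2B_\tau,\qquad X_t=x+t\,b(X^+)+\sqrt2B_t\quad(0\le t\le h). \tag{RM}$$
Let $\mathbf P$ be the law of the path formed by $N$ such steps. Let $\mathbf Q$ be the law of (LD) up to time $T=Nh$, with the same initial distribution.

For the Euler scheme, which uses $b(x)$ in place of $b(X^+)$, Girsanov's theorem bounds the KL divergence from $\mathbf Q$ by $G^2T$ whenever $|b|\le G$. It needs neither continuity of $b$ nor a restriction on $h$. That argument does not apply to (RM), because the drift before time $\tau$ depends on $B_\tau$.

Zhang [Zha25] introduced the interpolation (RM) and obtained process-level bounds for it from the anticipating Girsanov theorem. For $\|\nabla^2V\|\le\beta$ and $h\lesssim1/(\beta q)$, his bound on the $q$-Rényi divergence has leading term $\beta^2dh^2qN$. The proof conditions on the midpoints and uses the step size restriction to invert a shift of Wiener space.

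Invertibility already fails for a Gaussian target with $1<\beta h<2$, where the scheme is still stable. For a nonsmooth potential it can fail at every step size. So we ask:

> Does the randomized midpoint method, like the Euler scheme, satisfy a Girsanov theorem for every bounded drift and every step size?

### 1.1 Related work

**Midpoint methods.** Randomized midpoints were introduced to sampling in [SL19], and the overdamped scheme is studied in [HBE20]. For smooth potentials, KL bounds on the last iterate appear in [AC24], and recent Wasserstein upper and lower bounds for midpoint schemes in [CCLZ26]. Kandasamy and Nagaraj [KN24] average over hidden midpoints to compare two discrete-time chains. Path-space rejection sampling [CCRZ26] gives process-level guarantees for different algorithms. The closest work is [Zha25, §3.1, §4.1]. We know of no earlier bound on the path law of (RM) outside the invertible regime.

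**Anticipating transformations.** The Ramer–Kusuoka formula and its non-invertible versions [Ram74, Kus82, ÜZ00] require a differentiable shift. Ours is only measurable. The substitute is a smoothing effect of integration along Brownian paths, of the kind used in [KV86, Dav07].

**The Kakeya problem.** A Besicovitch set is a compact subset of $\mathbb R^n$ containing a unit segment in every direction. The Kakeya set conjecture says that it has dimension $n$. Wang and Zahl proved this for $n=3$ [WZ25]; see [Zah25] for a survey. We use the maximal estimates of Córdoba [Cór77] and Wolff [Wol95].

Kulkarni [Kul26, §1] reports that a recent OpenAI manuscript settles the conjecture in all dimensions through the local smoothing conjecture. Local smoothing also implies the Kakeya maximal conjecture (see [Tao99]), which would make our upper bounds unconditional in every dimension. We have not examined that manuscript, so for $d\ge5$ we keep the Kakeya input as an explicit assumption.

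### 1.2 Approach

Given $(\tau,X^+)$, the path of (RM) is essentially a Brownian motion forced through one space-time point. As $\tau$ varies, this point moves along a line determined by $X^+$. Time inversion, $(t,z)\mapsto(1/t,z/t)$, turns these lines into a family with one line of every slope. The drift prescribes their intercepts, which are therefore arbitrary. This is a Kakeya configuration.

The graph of Brownian motion misses sets of codimension greater than two. Hence small Kakeya configurations make $\mathbf P$ far from $\mathbf Q$. In the other direction, conditioning a functional on the position at a random time gains one derivative in $L^2$. That gain absorbs a Kakeya estimate with any loss of dimension smaller than two.

### 1.3 Contributions

Put $(q_d,\theta_d)=\big(\frac{d-1}{d-2},\frac1{d-2}\big)$ for $d\ge3$, and $(q_d,\theta_d)=(\infty,1)$ for $d\le2$.

- **A Girsanov theorem with no smoothness** (Theorems 7 and 8). For every Borel drift with $|b|\le G$, every $q<q_d$ and every $\theta<\theta_d$, we have $\mathsf R_q(\mathbf P\|\mathbf Q)\le CN(G^2h)^\theta$ when $G^2h$ ranges over a bounded set. This is unconditional for $d\le4$ and follows from the Kakeya maximal conjecture for all $d$. It cannot be proved by conditioning on $\tau$ (Example 4).
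- **Sharpness** (Theorem 9). For every $d\ge3$, both exponents are unconditionally optimal. Thus the Euler bound $G^2T$ survives, up to a factor $h^{-o(1)}$, exactly in dimensions $d\le3$.
- **The Kakeya input is necessary** (§5). Having a finite Rényi order in every dimension is equivalent to the discretized Kakeya set conjecture. Finiteness for all $q<q_d$ implies a sharp Kakeya maximal estimate, even if assumed only for convex $\beta$-smooth potentials with $\beta h>1$.

These results concern the interpolated path, and their constants depend on $d$. They are not query complexity bounds for sampling.

### 1.4 Organization

Section 2 fixes notation. Section 3 proves the change of measure theorem, Section 4 derives the sharp divergence bounds, and Section 5 proves the converses. The appendices treat large $q$ for $d\le2$ and collect helper lemmas.

## 2 Preliminaries

**Notation.** We write $\mu F=\int F\,d\mu$ and $p'=p/(p-1)$. The law of standard Brownian motion on $[0,1]$ is $\mathbf W$, and $\omega$ is the coordinate process. The density of $N(0,tI_d)$ is $\gamma_t$.

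The average of $f$ over $z+[-r,r]^d$ is $S_rf(z)$. For functions of $(t,z)$, it acts on $z$. Fix a smooth $\chi$ supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$.

**General notions.** For $q>1$, let $\mathsf R_q(\mu\|\nu)=\frac1{q-1}\log\int(d\mu/d\nu)^q\,d\nu$, which is $+\infty$ unless $\mu\ll\nu$. It dominates $\mathsf{KL}(\mu\|\nu)$. Hölder's inequality gives
$$\mu(A)\le\big\|\mathbf 1_A\,d\mu/d\nu\big\|_{L^q(\nu)}\,\nu(A)^{1/q'}. \tag{1}$$
By the chain rule, the $N$-step Rényi divergence is at most $N$ times the supremum of the one-step divergence over starting points. Likewise, the $N$-step KL divergence is at least $N$ times the one-step infimum.

**Normalization.** It therefore suffices to study one step. Replace $X_t$ by $(X_{ht}-x)/\sqrt{2h}$ and $b(y)$ by $\sqrt{h/2}\,b(x+\sqrt{2h}\,y)$. The step then has length $1$, starts at $0$, and has noise $B$. Gradients remain gradients, a Hessian bound $\beta$ becomes $\beta h$, and
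$$|b|\le\varepsilon/2,\qquad\varepsilon:=G\sqrt{2h}.$$
We use these units in Section 3 and in all proofs. We assume $\varepsilon\le\varepsilon_0$ for an arbitrary fixed $\varepsilon_0$. Unless stated otherwise, constants $c,C$ depend only on $d$, $\varepsilon_0$ and the exponents involved.

**Definition 1 (Kakeya estimates).** For $f\ge0$ on $[1,2]\times\mathbb R^d$, let
$$\mathcal M_\delta f(y)=\sup_{w\in\mathbb R^d}\int_1^2S_\delta f(s,w+sy)\,ds .$$
We say that $\mathsf K_d(p,\sigma)$ holds if, for all such $f$ and all $0<\delta\le1$,
$$\int_{[0,1]^d}\mathcal M_\delta f(y)\,dy\le C\delta^{-\sigma/p}\|f\|_p .$$
The *maximal estimate at exponent $p$* is the statement that $\mathsf K_d(p,\sigma)$ holds for all $\sigma>d+1-p$.

This is the usual Kakeya maximal function in $\mathbb R^{d+1}$, with directions parametrized by slopes and measured in $L^1$. The estimate $\mathsf K_d(p,\sigma)$ implies that Besicovitch sets have Hausdorff dimension at least $d+1-\sigma$. By Jensen's inequality it persists when $p$ increases. The maximal estimate at $p$ implies the one at every smaller exponent, by interpolation with the trivial case $p=1$.

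The *maximal conjecture* asserts the maximal estimate at $p=d+1$. The *discretized set conjecture* is weaker: for every $\sigma>0$, $\mathsf K_d(p,\sigma)$ holds for some finite $p$.

**Assumption 1.** The maximal estimate holds in $\mathbb R^{d+1}$ at some exponent $p_0\ge2$ with $p_0>d-1$.

The maximal estimate holds at $p_0=(d+3)/2$, by [Cór77] for $d=1$ and [Wol95] for $d\ge2$. **Hence Assumption 1 holds for $d\le4$.**

## 3 Change of measure without invertibility

### 3.1 Warm-up: conditioning on the midpoint

Write
$$Y=X^+,\qquad a(y)=b(y)-b(0),\qquad\Phi_t(y)=y+t\,a(y),$$
so that $|a|\le\varepsilon$.

**Lemma 2.** Given $\tau=t$, we have $Y\sim N(tb(0),tI_d)$. Given also $Y=y$, the path $X$ is a Brownian bridge from $0$ to $\Phi_t(y)$ on $[0,t]$, followed by an independent Brownian motion with drift $b(y)$.

*Proof.* The conditioning fixes $B_t=y-tb(0)$, and $X_s=s\,b(y)+B_s$. ∎

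If $b$ has Lipschitz constant less than $1$, then every $\Phi_t$ is bi-Lipschitz. This covers the regime of [Zha25]. The next two examples show what happens outside it.

**Example 3 (Focusing).** Let $V_0(y)=\sum_i\psi(y_i)$, where $\psi(0)=\psi'(0)=0$. Take $\psi''$ smooth, compactly supported, $[0,1]$-valued and equal to $1$ on $[-1,1]$. Then $V_0$ is convex with bounded gradient, and $\nabla^2V_0\preceq I_d$.

For $b=-\nabla V_0$ and $Y\in[-1,1]^d$, we have $X_\tau=(1-\tau)Y$. So the graph of the path meets $[1-r,1]\times[-r,r]^d$ with $\mathbf P$-probability at least $cr$. Its $\mathbf W$-probability is at most $Cr^{d-1}$, by Lemma 14. In view of (1), this is the source of the exponent $q_d=(d-1)'$.

**Example 4 (Almost every midpoint is singular).** We adapt Kahane's construction of a Besicovitch set [Kah69]. Let $d=1$. For $y\in[0,1)$ with base-four digits $y_k$, put $b(y)=\sum_k4^{-k}(y_k\bmod2)$, and extend $b$ periodically.

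Let $\mathcal C\subset[0,1)$ consist of the numbers with base-four digits in $\{0,1\}$. Then
$$\Phi_t(\mathbb R)\subset\mathbb Z+(1+t)\mathcal C+2\mathcal C .$$
The set $\mathcal C\times\mathcal C$ is the four-corner Cantor set. Almost every projection of it is null, by Besicovitch's projection theorem [Mat95, Ch. 18]. Hence for almost every $t$, the law of $X$ given $\tau=t$ is singular to $\mathbf Q$.

Nevertheless, Theorem 8 shows that the average $\mathbf P$ of these singular laws satisfies $\mathsf R_q(\mathbf P\|\mathbf Q)<\infty$ for every $q$.

### 3.2 Averaging over the midpoint

Let $F$ be a $[0,1]$-valued functional on paths, Lipschitz for the uniform norm. Put
$$u(t,z)=\mathbb E_{\mathbf W}[F\mid\omega_t=z].$$
The bridge representation shows that $u$ is Lipschitz in $z$. The next lemma bounds its gradient independently of the Lipschitz constant. It is a dual form of the Kipnis–Varadhan variance bound [KV86] for the Ornstein–Uhlenbeck process.

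**Lemma 5 (One derivative).** We have $\int_0^1\int|\nabla_zu|^2\gamma_t\,dz\,dt\le4\,\mathbf W(F^2)$.

*Proof.* Let $H_k$, $k\in\mathbb N^d$, be the orthonormal Hermite polynomials, of degree $|k|$. Put $\xi_k(t)=H_k(\omega_t/\sqrt t)$ and $c_k(t)=\mathbf W(F\xi_k(t))$. Then
$$t\int|\nabla_zu|^2\gamma_t\,dz=\sum_k|k|\,c_k(t)^2,\qquad\mathbf W\big(\xi_k(s)\xi_l(t)\big)=\mathbf 1_{k=l}\,e^{-|k|\,|\log(s/t)|/2}.$$
Let $F_k$ be the projection of $F$ onto the closed span of $\{\xi_k(t):0<t\le1\}$. These spans are mutually orthogonal.

Take $k\ne0$ and a bounded $\phi$ with compact support in $(0,1]$. Cauchy–Schwarz, followed by Young's convolution inequality in the variable $\log t$, gives
$$\Big(\int\phi\,c_k\frac{dt}t\Big)^2\le\|F_k\|_2^2\,\Big\|\int\phi\,\xi_k\frac{dt}t\Big\|_2^2\le\frac4{|k|}\|F_k\|_2^2\int\phi^2\frac{dt}t .$$
By duality, $|k|\int c_k^2\,dt/t\le4\|F_k\|_2^2$. Sum over $k$. ∎

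**Lemma 6 (Time inversion).** Assume $\mathsf K_d(p,\sigma)$. Let $K$ be a cube of side $\varepsilon$, let $0<r\le\varepsilon/2$, and let $f\ge0$. Then
$$\int_K\int_{1/2}^1S_rf(t,\Phi_t(y))\,dt\,dy\le C(\varepsilon/r)^{\sigma/p}\,|K|^{1/p'}\,\|f\|_{L^p([1/2,1]\times5K)} .$$

*Proof.* Only the values of $f$ over the concentric cube $5K$ matter, so let $f$ vanish elsewhere. By translating and dilating space, we may take $K=[0,1]^d$ and $\varepsilon=1$.

Put $g(s,z)=f(1/s,z/s)$ for $s\in[1,2]$, so that $\|g\|_p\le C\|f\|_p$. With $s=1/t$,
$$S_rf(t,y+ta(y))=S_{sr}g(s,a(y)+sy)\le2^dS_{2r}g(s,a(y)+sy).$$
Thus the inner integral is at most $2^d\mathcal M_{2r}g(y)$. ∎

**Theorem 7 (Change of measure).** Assume $\mathsf K_d(p,\sigma)$ with $p\ge2$ and $\sigma<2$, and let $p_1>p$. For every Borel drift with $|b|\le\varepsilon/2$ and every event $A$,
$$|\mathbf P(A)-\mathbf Q(A)|\le C\big(\varepsilon^2\mathbf Q(A)\big)^{1/p_1}. \tag{2}$$
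In particular $L=d\mathbf P/d\mathbf Q$ exists. With $\theta=1/(p_1-1)$, it satisfies
$$\mathbf Q(|L-1|>\alpha)\le C\varepsilon^{2\theta}\alpha^{-1-\theta}\qquad(\alpha>0). \tag{3}$$

*Proof.* Define an auxiliary law $\widetilde{\mathbf P}$ as follows. Draw $\tau$ uniformly, then $Y\sim N(0,\tau I_d)$, and then a path from $\mathbf W(\,\cdot\mid\omega_\tau=\Phi_\tau(Y))$. For $F$ and $u$ as above,
$$\widetilde{\mathbf P}F-\mathbf WF=\int_0^1\!\!\int\gamma_t(y)\big[u(t,\Phi_t(y))-u(t,y)\big]\,dy\,dt. \tag{4}$$
Parts (A) and (B) treat $t\in[\frac12,1]$, and all norms there are over $[\frac12,1]\times\mathbb R^d$. They use no property of $a$ except $|a|\le\varepsilon$.

**Part (A): Decomposition into scales.** For $0<r\le\varepsilon$, let $f_r(t,z)$ be the average of $|u(t,z+v)-u(t,z)|$ over $v\in[-2r,2r]^d$. If $|z-z'|_\infty\le r$, then
$$|S_{r/2}u(t,z)-u(t,z')|\le4^df_r(t,z').$$
Averaging over $z'$ gives $|S_{r/2}u-S_ru|\le4^dS_rf_r$. Put $r_j=2^{-j}\varepsilon$. Since $u(t,\cdot)$ is continuous, telescoping yields
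$$|u(t,\Phi_t(y))-u(t,y)|\le4^df_\varepsilon(t,y)+4^d\sum_{j\ge1}S_{r_j}f_{r_j}(t,\Phi_t(y)). \tag{5}$$

For $t\in[\frac12,1]$ and $|y-z|_\infty\le2\varepsilon_0$, we have
$$\gamma_t(y)\le Ce^{-|y|^2/10}\gamma_t(z)^{3/4}. \tag{6}$$
As $p\ge2$, it follows that $\gamma_t(y)^{3p/4}\le C\gamma_t(z)$ for such pairs.

Set $g_r=\gamma_t^{3/4}f_r$. We have $f_r^p\le f_r^2$, because $f_r\le1$. For each $v$ and almost every $z$,
$$|u(t,z+v)-u(t,z)|^2\le|v|^2\int_0^1|\nabla u(t,z+sv)|^2\,ds .$$
Jensen's inequality and Lemma 5 therefore give
$$\|g_r\|_p^p\le Cr^2\int_{1/2}^1\!\int|\nabla u|^2\gamma_t\,dz\,dt\le Cr^2\,\mathbf WF. \tag{7}$$

**Part (B): Summation.** Tile $\mathbb R^d$ by cubes $K$ of side $\varepsilon$, and put $e_K=\sup_{y\in K}e^{-|y|^2/10}$. Then $\sum_Ke_K^{p'}|K|\le C$. We apply (6), Lemma 6, Hölder's inequality over $K$, and (7), in that order:
$$\begin{aligned}
\int_{1/2}^1\!\int\gamma_t(y)\,S_{r_j}f_{r_j}(t,\Phi_t(y))\,dy\,dt
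&\le C2^{j\sigma/p}\sum_Ke_K|K|^{1/p'}\|g_{r_j}\|_{L^p([1/2,1]\times5K)}\\
&\le C2^{j\sigma/p}\|g_{r_j}\|_p\\
&\le C2^{-j(2-\sigma)/p}(\varepsilon^2\mathbf WF)^{1/p}.
\end{aligned} \tag{8}$$
This is summable in $j$ because $\sigma<2$. By Hölder's inequality, the first term of (5) contributes at most $C\|g_\varepsilon\|_p$. So the times in $[\frac12,1]$ contribute at most $C(\varepsilon^2\mathbf WF)^{1/p}$ to (4), in absolute value.

**Part (C): Earlier times.** Let $\ell=2^{-i}$. Define $F_\ell(\omega)$ as the mean of $F$ over paths that follow $\sqrt\ell\,\omega_{\cdot/\ell}$ until time $\ell$ and then continue as Brownian motion. This functional is Lipschitz and $[0,1]$-valued, and $\mathbf WF_\ell=\mathbf WF$.

By Brownian scaling, the contribution of $[\ell/2,\ell]$ to (4) is $\ell$ times the contribution of $[\frac12,1]$ for the functional $F_\ell$ and the field $\sqrt\ell\,a(\sqrt\ell\,\cdot)$. This field is again bounded by $\varepsilon$. Summing over $i\ge0$ gives
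$$|\widetilde{\mathbf P}F-\mathbf WF|\le C(\varepsilon^2\mathbf WF)^{1/p}. \tag{9}$$
Approximation in $L^1(\widetilde{\mathbf P}+\mathbf W)$ extends (9) to $F=\mathbf 1_A$. In particular, $\widetilde{\mathbf P}(A)\le C\mathbf W(A)^{1/p}$.

**Part (D): Restoring the adapted drifts.** By Lemma 2, the law of $(\tau,Y,X)$ under the scheme has density
$$\exp\Big(\langle b(0),Y\rangle-\tfrac\tau2|b(0)|^2+\langle b(Y),X_1-X_\tau\rangle-\tfrac{1-\tau}2|b(Y)|^2\Big)$$
with respect to its law in the construction of $\widetilde{\mathbf P}$. Given $\tau$, this is a stochastic exponential with adapted integrand bounded by $\varepsilon$. So are $d\mathbf Q/d\mathbf W$ and $d\mathbf W/d\mathbf Q$. For every $\vartheta\in(0,1)$, Lemma 13 gives
$$|\mu(A)-\nu(A)|\le C\varepsilon\,\nu(A)^\vartheta\quad\text{for }(\mu,\nu)=(\mathbf P,\widetilde{\mathbf P}),\ (\mathbf Q,\mathbf W),\ (\mathbf W,\mathbf Q). \tag{10}$$
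Combining (9) and (10),
$$|\mathbf P(A)-\mathbf Q(A)|\le C\varepsilon^{2/p}\mathbf W(A)^{\vartheta/p}\le C\varepsilon^{2/p}\mathbf Q(A)^{\vartheta^2/p}.$$
Taking $\vartheta^2=p/p_1$ proves (2). For $A=\{\pm(L-1)>\alpha\}$, the left side of (2) is at least $\alpha\mathbf Q(A)$. Solving for $\mathbf Q(A)$ gives (3). ∎

## 4 Applications

The theorems in this section and the next are stated in the original units.

### 4.1 Rényi bounds for measurable drifts

**Theorem 8.** Suppose that Assumption 1 holds, as it does for $d\le4$. Let $1<q<q_d$, $0<\theta<\theta_d$ and $M<\infty$. There is $C=C(d,q,\theta,M)$ such that, for every Borel drift with $|b|\le G$, every $h$ with $G^2h\le M$, and every initial distribution,
$$\mathsf{KL}(\mathbf P\|\mathbf Q)\le\mathsf R_q(\mathbf P\|\mathbf Q)\le CN(G^2h)^\theta .$$

*Proof.* It suffices to treat one step. Put $p_1=1+1/\theta>\max(2,d-1)$. Choose $p$ with $2\le p\le p_0$ and $d-1<p<p_1$. The maximal estimate at $p$ gives $\mathsf K_d(p,\sigma)$ for some $\sigma<2$. Thus (3) holds for every $\theta\in(0,\theta_d)$.

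Let $d\ge3$, so that $q_d=1+\theta_d\le2$. Increasing $\theta$ strengthens the claim, so we may assume $q<1+\theta$. For $L\ge0$,
$$L^q-1-q(L-1)\le C(L-1)^2\mathbf 1_{|L-1|\le1}+C|L-1|^q\mathbf 1_{|L-1|>1}.$$
Integrating with the help of (3) gives
$$\mathbf Q(L^q)-1\le C\varepsilon^{2\theta}\Big(\int_0^1\alpha^{-\theta}\,d\alpha+\int_1^\infty\alpha^{q-2-\theta}\,d\alpha\Big)\le C\varepsilon^{2\theta}. \tag{11}$$
Now take logarithms. The case $d\le2$ is completed in Appendix A. ∎

### 4.2 Sharpness

**Theorem 9.** Let $d\ge3$ and $0<G^2h\le1$. There is a smooth periodic $V$ with $|\nabla V|\le G$ and $\|\nabla^2V\|\le C_d/h$ such that, for $b=-\nabla V$ and every initial distribution,
$$\mathsf{KL}(\mathbf P\|\mathbf Q)\ge c_dN(G^2h)^{1/(d-2)},\qquad\mathsf R_{q_d}(\mathbf P\|\mathbf Q)=\infty .$$

*Proof.* We periodize Example 3. Let $\rho=c_0\varepsilon\le1$ and
$$V(y)=\sum_{v\in Z}|y-v|^2\,\chi\big((y-v)/\rho\big),$$
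where $Z$ is a translate of $\rho\mathbb Z^d$. Changing the starting point only changes the translate, and our bounds are uniform in it. For small $c_0=c_0(d)$, we have $|\nabla V|\le\varepsilon/2$ and $|V|+\|\nabla^2V\|\le C$. By Itô's formula,
$$\log\frac{d\mathbf Q}{d\mathbf W}=V(0)-V(\omega_1)+\frac12\int_0^1\big(\Delta V-|\nabla V|^2\big)(\omega_t)\,dt\le C .$$

If $|Y-v|_\infty\le\rho/4$ with $v\in Z$, then
$$X_\tau=v-\tau b(0)+(1-2\tau)(Y-v).$$
For $0<r\le\frac12$, let $A_r$ be the event that $|\omega_t-v+tb(0)|_\infty\le r\rho$ for some $t\in[\frac12,\frac12+r]$ and some $v\in Z\cap[-1,1]^d$. The last display shows that $\mathbf P(A_r)\ge cr$.

The space-time set defining $A_r$ is covered by $C\rho^{-d-1}$ cubes of side $r\rho$. Lemma 14 therefore gives
$$\mathbf Q(A_r)\le C\rho^{-2}r^{d-1}.$$

If $\mathsf R_{q_d}$ were finite, then (1) and dominated convergence would give $\mathbf P(A_r)=o(\mathbf Q(A_r)^{1/(d-1)})=o(r)$ as $r\to0$. This is a contradiction.

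Finally, take $r=c_1\rho^{2/(d-2)}$, with $c_1$ so small that $\mathbf Q(A_r)\le e^{-2}\mathbf P(A_r)$. Writing $m=\mathbf P(A_r)$, data processing gives
$$\mathsf{KL}(\mathbf P\|\mathbf Q)\ge2m+(1-m)\log(1-m)\ge m\ge c\,\varepsilon^{2/(d-2)}.$$
Sum over the $N$ steps. ∎

**Remark.** For $d=4$ and fixed $G$ and $T$, Theorems 8 and 9 show unconditionally that $\sup_{|b|\le G}\mathsf{KL}(\mathbf P\|\mathbf Q)=h^{-1/2+o(1)}$ as $h\to0$. For the Euler scheme this supremum is at most $G^2T$.

## 5 Recovering Kakeya estimates

In this section $\mathbf P$ and $\mathbf Q$ describe one step of a fixed length $h$ from the origin.

**Theorem 10.**

(a) Let $q>1$. Suppose that $\mathsf R_q(\mathbf P\|\mathbf Q)<\infty$ for every $V\in C^1(\mathbb R^d)$ with bounded gradient. Then $\mathsf K_d(p,\sigma)$ holds for all $p>q'$ and $\sigma>2$.

(b) Let $d\ge3$ and $\beta h>1$. Suppose that $\mathsf R_q(\mathbf P\|\mathbf Q)<\infty$ for every $q<q_d$ and every convex $V\in C^2(\mathbb R^d)$ with bounded gradient and $\nabla^2V\preceq\beta I_d$. Then the maximal estimate holds in $\mathbb R^{d+1}$ at exponent $d-1$.

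With $n=d+1$, the exponent in (b) is $n-2$. For $n\ge7$ this exceeds both Wolff's exponent $(n+2)/2$ and the exponent $(4n+3)/7$ of [KT02]. Part (b) shows that Assumption 1 is necessary for Theorem 8, up to the endpoint.

*Proof.* A *configuration* consists of three objects:

- a dyadic scale $\delta\le1$;
- a map $w:[0,1)^d\to[0,1]^d$, equal to a constant $w_J$ on each dyadic $\delta$-cube $J$;
- a nonempty union $E$ of dyadic $\delta$-cubes in $[1,2)\times[0,3)^d$.

Its density is
$$\lambda=\big|\{(s,\eta)\in[1,2)\times[0,1)^d:(s,w(\eta)+s\eta)\in E\}\big| .$$

In case (a), set $\iota=0$ and fix $p>q'$. In case (b), set $\iota=1$ and fix $p>d-1$. By (1) and (10), each admissible $V$ has a constant $C_V$ with
$$\mathbf P(A)\le C_V\mathbf W(A)^{1/p}\quad\text{for all }A. \tag{12}$$
We claim that all configurations satisfy
$$\lambda\le C(\delta^{-\sigma_0}|E|)^{1/p},\qquad\sigma_0=2+\iota(p-d+1). \tag{13}$$
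Suppose not. Then for each $m\ge1$ there is a configuration with
$$\lambda\ge m\,2^{m(d+1)}(\delta^{-\sigma_0}|E|)^{1/p}. \tag{14}$$
We encode all of them in one potential.

**Part (A): The potential.** For the $m$-th configuration, put $\rho=2^{-m}$ and $\kappa=\rho\delta^\iota$. Write $y=\rho(\mathbf e+\eta)$, where $\mathbf e=(1,\dots,1)$. With $\eta_J$ the center of $J$, define
$$U_m(y)=-\kappa\rho^2\sum_J\langle w_J,\eta-\eta_J\rangle\,\chi\big((\eta-\eta_J)/\delta\big).$$
This way of prescribing a gradient is the basic step in Alberti's theorem [Alb91].

The function $U_m$ is smooth and supported in $(\rho,2\rho)^d$. It satisfies $|\nabla U_m|\le C\kappa\rho$ and $\|\nabla^2U_m\|\le C\kappa/\delta$. When $\eta$ lies in the concentric cube $\frac12J$, we have $\nabla U_m=-\kappa\rho\,w_J$.

Let $V=V_0+\sum_{m\ge m_0}U_m$, with $V_0$ from Example 3. The $U_m$ have disjoint supports, the series converges in $C^1$, and $\nabla V(0)=0$. In case (b), $\|\nabla^2U_m\|\le C2^{-m}$, so the series converges in $C^2$. Since $\nabla^2V_0=I_d$ on $[0,1]^d$, a large $m_0$ then ensures $0\preceq\nabla^2V\preceq\beta hI_d$. So $V$ is admissible in both cases.

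**Part (B): The events.** Fix $m\ge m_0$. Suppose that $Y=\rho(\mathbf e+\eta)$ with $\eta\in\frac12J$, and that $\tau=1/(1+\kappa s)$ with $s\in[1,2)$. Then $X_\tau=(1-\tau)Y+\tau\kappa\rho\,w_J$, which means that
$$(\tau,X_\tau)=\Gamma(s,w_J+s\eta),\qquad\Gamma(s,z):=\frac{\big(1,\ \kappa\rho(s\mathbf e+z)\big)}{1+\kappa s}.$$
Let $E^+=\overline E+\{0\}\times[-2\delta,2\delta]^d$. Let $A_m$ be the event that the graph of the path meets $\Gamma(E^+)$.

If $(s,w_J+s\eta)\in E$ for some $\eta\in J$, then $(s,w_J+s\eta')\in E^+$ for all $\eta'\in\frac12J$. The density of $(\tau,Y)$ is bounded below on $[\frac13,1]\times[0,1]^d$, and $|d\tau/ds|\ge\kappa/9$. Together with (14), this gives
$$\mathbf P(A_m)\ge c\,\kappa\rho^d\lambda\ge c\,m\big(\delta^{\iota(d-1)-2}|E|\big)^{1/p}.$$
On the other hand, $\Gamma$ is $C\kappa$-Lipschitz on $[1,2]\times[-2,5]^d$. So $\Gamma(E^+)$ is covered by $C|E|\delta^{-d-1}$ cubes of side $\kappa\delta$. By Lemma 14,
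$$\mathbf W(A_m)\le C\delta^{\iota(d-1)-2}|E| .$$
These two bounds contradict (12) as $m\to\infty$. This proves (13).

**Part (C): Conclusion.** In case (a), apply Lemma 15 to (13). In case (b), write $p=d-1+\zeta$. Since $|E|\ge\delta^{d+1}$ and $(d+1)/p\le2$, inequality (13) gives
$$\lambda^{d-1}\le C(\delta^{-2-\zeta}|E|)^{1-\zeta/p}\le C\delta^{-2-3\zeta}|E| .$$
As $\zeta>0$ is arbitrary, Lemma 15 yields $\mathsf K_d(d-1,\sigma)$ for every $\sigma>2$. ∎

The loss of two dimensions disappears on taking products.

**Corollary 11.** The following are equivalent.

1. For every $d$ there is $q>1$ such that $\mathsf R_q(\mathbf P\|\mathbf Q)<\infty$ for all bounded Borel drifts on $\mathbb R^d$.
2. The same holds for all bounded drifts of the form $-\nabla V$ with $V\in C^1$.
3. The discretized Kakeya set conjecture holds in every dimension.

*Proof.* Statement 3 implies 1 by Theorem 7, and 1 implies 2 trivially. Assume 2, and fix $d$ and $k\ge2$. Theorem 10(a) gives $\mathsf K_{kd}(p,3)$ for some $p\ge2$. Lemma 16 then gives $\mathsf K_d(p,3/k)$. Since $k$ is arbitrary, statement 3 follows. ∎

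Even absolute continuity alone contains a form of the conjecture.

**Proposition 12.** Suppose that $\mathbf P\ll\mathbf Q$ for every bounded Borel drift in every dimension. Then every Besicovitch set has full lower Minkowski dimension.

*Proof.* Suppose that a Besicovitch set $\Sigma\subset\mathbb R^{d+1}$ meets at most $\delta^{2\sigma-d-1}$ dyadic $\delta$-cubes, for some $\sigma>0$ and a sequence $\delta\to0$.

For each closed rational interval $I$ of length at most $1$, consider the pairs $(y,w)\in[1,2]^d\times\mathbb R^d$ with $(s,w+sy)\in\Sigma$ for all $s\in I$. These pairs form a compact set. For some $I$, its projection $\Omega$ to the $y$ variable has positive measure. Select the lexicographically least $w(y)$ for $y\in\Omega$; this is a bounded Borel function. After translating $\Sigma$ in time and adjusting $w$, we may assume $I\subset[1,2]$.

The time slabs of width $\delta$ in which $\Sigma$ meets more than $\delta^{\sigma-d}$ cubes have total width at most $\delta^\sigma$. Along a sparse subsequence of scales, the set $I'\subset I$ of times lying in no such slab has positive measure. At each of these scales, the set
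$$\Sigma'=\{(s,z_1,\dots,z_k):s\in I',\ (s,z_i)\in\Sigma\text{ for all }i\}$$
is covered by $C\delta^{k(\sigma-d)-1}$ cubes.

Work in dimension $kd$. Let $A$ be the event that the graph meets the closure of the image of $\Sigma'$ under $(s,z)\mapsto(1/s,z/s)$. Lemma 14 gives $\mathbf W(A)\le C\delta^{k\sigma-2}$. So $\mathbf W(A)=0$ if $k>2/\sigma$, and then $\mathbf Q(A)=0$ for any bounded drift.

Take $b(y)=(w(y_1),\dots,w(y_k))$ on $\Omega^k$ and $b=0$ elsewhere. Then $A$ occurs whenever $Y\in\Omega^k$ and $1/\tau\in I'$. Hence $\mathbf P(A)>0$, a contradiction. ∎

## Appendix A. Dimensions one and two

*End of the proof of Theorem 8.* Let $d\le2$. We first show that, for every $\vartheta\in(0,1)$,
$$\widetilde{\mathbf P}F\le C(\mathbf WF)^\vartheta. \tag{15}$$
For this we may take $\varepsilon=\varepsilon_0$. By Part (C) of the proof of Theorem 7, it suffices to bound the contribution of $t\in[\frac12,1]$.

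Put $m=\mathbf WF$, which we may assume positive. Choose $j\asymp\log(2/m)$ so large that the sum of (8) over indices $\ge j$ is at most $Cm$, and put $r=r_j$. Up to an error $Cm$, we may then replace $u$ by $S_ru$.

For $|y-z|_\infty\le2\varepsilon_0$, we have $\gamma_t(y)\le e^{C(1+|y|)}\gamma_t(z)$. Therefore
$$\int_{1/2}^1\gamma_t(y)\,S_ru(t,\Phi_t(y))\,dt\le e^{C(1+|y|)}\,\mathbf W(F\Lambda_y),$$
where
$$\Lambda_y=(2r)^{-d}\int_{1/2}^1\mathbf 1\{|\omega_t-\Phi_t(y)|_\infty\le r\}\,dt .$$
Expand $\Lambda_y^k$ as an integral over ordered times and use the Markov property. Since $d\le2$,
$$\mathbf W(\Lambda_y^k)\le k!\Big(C\int_0^1\min(r^{-d},s^{-d/2})\,ds\Big)^k\le k!\,\big(C\log(2/m)\big)^k .$$
Moreover, $\Lambda_y>0$ forces $\sup_t|\omega_t|\ge|y|-C$, an event of probability at most $Ce^{-c|y|^2}$. For $k\ge3$, Hölder's inequality gives
$$\mathbf W(F\Lambda_y)\le C_k\,m^{1-2/k}\log(2/m)\,e^{-c|y|^2/k}.$$
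Integrating in $y$ and taking $k$ large proves (15).

By approximation and (10), we obtain $\mathbf P(A)\le C\mathbf Q(A)^\vartheta$ for every $\vartheta<1$. Hence $\mathbf Q(L>\alpha)\le C_k\alpha^{-k}$ for every $k$. A weighted geometric mean of this bound and (3) gives
$$\mathbf Q(|L-1|>\alpha)\le C\varepsilon^{2\theta}\alpha^{-q-1}\qquad(\alpha\ge1)$$
for any $\theta<1$ and $q<\infty$. The computation (11) now applies, with this bound used for $\alpha\ge1$. ∎

## Appendix B. Helper lemmas

The arguments in this appendix are standard.

**Lemma 13 (Bounded adapted drifts).** Let $B$ be a $\nu$-Brownian motion, and let $v$ be progressively measurable with $|v|\le\varepsilon\le\varepsilon_0$. Put $D_t=\exp\big(\int_0^t\langle v,dB\rangle-\frac12\int_0^t|v|^2ds\big)$ and $d\mu=D_1\,d\nu$. Then $|\mu(A)-\nu(A)|\le C\varepsilon\,\nu(A)^\vartheta$ for every $\vartheta\in(0,1)$.

*Proof.* For $k\ge2$ we have $\nu(D_t^k)\le e^{k^2\varepsilon^2/2}$. Since $D_1-1=\int_0^1D_t\langle v,dB\rangle$, the Burkholder–Davis–Gundy inequality gives $\|D_1-1\|_k\le C\varepsilon$. Apply Hölder's inequality with $k$ large. ∎

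**Lemma 14 (Hitting a cube).** The graph of Brownian motion over $[\frac13,1]$ meets a given cube of side $r\le1$ in $\mathbb R^{d+1}$ with probability at most $Cr^{d-1}$.

*Proof.* Split the relevant times into at most $2/r$ intervals of length at most $r^2$. On an interval starting at $t_0$, let $R=\sup_t|\omega_t-\omega_{t_0}|_\infty$. A hit forces $\omega_{t_0}$ to lie within distance $r+R$ of a fixed point. The variable $\omega_{t_0}$ has bounded density and is independent of $R$. So this has probability at most $C\,\mathbb E(r+R)^d\le Cr^d$. ∎

**Lemma 15 (Discretization).** Let $\sigma\ge0$. If every configuration satisfies $\lambda\le C(\delta^{-\sigma}|E|)^{1/p}$, then $\mathsf K_d(p,\sigma_1)$ holds for all $\sigma_1>\sigma$.

*Proof.* We may take $\delta$ dyadic and $\|f\|_p=1$. Put $\bar f(s,z)=\sup_{k\in\mathbb Z^d}f(s,z+k)$, extended by zero for $s\notin[1,2]$. This function dominates $f$, is periodic in $z$, and has $L^p$ norm at most $1$ over a period.

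For each dyadic $\delta$-cube $J\subset[0,1)^d$, choose a slope $y_J\in J$ and an intercept $w_J\in[0,1]^d$ attaining half of $\sup_J\mathcal M_\delta\bar f$. On each dyadic $\delta$-cube $R\subset[1,2)\times[0,3)^d$, let $g$ be the average of $\bar f$ over $9R$. Then $\|g\|_p\le C$ and $g\le C\delta^{-d-1}$.

Suppose that $y\in J$ and $(s,w_J+sy)\in R$. Over the time interval of $R$, the tube $\{(s',z):|z-w_J-s'y_J|_\infty\le\delta\}$ lies in $9R$. Consequently,
$$\mathcal M_\delta f(y)\le C\int_1^2g(s,w_J+sy)\,ds .$$
Apply the hypothesis to $E=\{g>\alpha\}$, which has measure at most $C\alpha^{-p}$. The layer-cake formula gives
$$\int_{[0,1]^d}\mathcal M_\delta f\le C+C\delta^{-\sigma/p}\int_1^{C\delta^{-d-1}}\frac{d\alpha}\alpha\le C\delta^{-\sigma/p}\log(2/\delta).\qquad∎$$

**Lemma 16 (Products).** If $k\ge2$ and $p\ge2$, then $\mathsf K_{kd}(p,\sigma)$ implies $\mathsf K_d(p,\sigma/k)$.

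*Proof.* Given $f\in L^p$, choose a measurable $w(y)$ attaining half of $\mathcal M_\delta f(y)$. Put
$$m(s)=\int_{[0,1]^d}S_\delta f(s,w(y)+sy)\,dy,\qquad n(s)=\|f(s,\cdot)\|_p .$$
With the convention $0/0=0$, the function $\prod_{i=1}^k\big(f(s,z_i)/n(s)\big)$ has $L^p$ norm at most $1$. Test its maximal function with the intercepts $(w(y_1),\dots,w(y_k))$. This gives $\int_1^2(m/n)^k\,ds\le C\delta^{-\sigma/p}$. Since $k'\le p$,
$$\tfrac12\int_{[0,1]^d}\mathcal M_\delta f\le\int_1^2m\,ds\le\|m/n\|_k\,\|n\|_{k'}\le C\delta^{-\sigma/(kp)}\|f\|_p .\qquad∎$$
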